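# Correcting local approximate Metropolis–Hastings chains: bias bounds without the mixing time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard error bounds for approximate Markov chain Monte Carlo multiply the one-step error $\epsilon$ by a mixing time. We show that for local reversible samplers this dependence can be removed. Suppose that moves follow a known graph with $N$ states and diameter $D$, and that the exact acceptance probabilities are bounded below. Suppose also that an accept–reject routine with uniform error $\epsilon\lesssim1/D$ can be called at any edge. From this routine we build an exactly reversible chain whose total variation bias is $O(\epsilon D)$, however slowly the exact chain mixes. Its relaxation time is at most a constant times the relaxation time $t$ of the exact chain. A step takes $O(\log^2N)$ calls on average, up to factors of $\log\log(1/\epsilon)$.

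When a call of accuracy $\epsilon$ costs $\tau(\epsilon)$, the least worst-case cost of a sample with error $\delta$, over all adaptive algorithms, is $t\,\tau(1/D)+D^2\tau(\delta/D)$. This holds for $D^2\lesssim t\le e^{cD}$, up to logarithmic factors in the cost and in the argument of $\tau$. We also correct random walk samplers on a torus with Lipschitz log-density. There we assume only a uniform total variation bound on the approximating kernel, and lose factors polynomial in the dimension.

**Keywords:** approximate MCMC; Bernoulli factory; compminimax; oblivious routing; perturbation theory.

## 1. Introduction

Bayesian inference requires samples from a posterior distribution $\mu$. These usually come from a Markov kernel $\mathcal P$ that is reversible with respect to $\mu$. When a step of $\mathcal P$ is expensive, one substitutes a cheaper kernel $\mathcal P_\epsilon$ with

$$\sup_x\|\mathcal P(x,\cdot)-\mathcal P_\epsilon(x,\cdot)\|_{TV}\le\epsilon. \tag{1}$$

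Examples include acceptance tests based on subsamples [3, 17] and exchange algorithms with inexact auxiliary draws [1].

Johndrow, Mattingly, Mukherjee and Dunson [16] asked how $\epsilon$ should be chosen when accuracy has a price, and called the best worst-case choice *compminimax*. Their analysis rests on the sharp bias bound $\epsilon/\alpha$, where $\alpha$ is a Doeblin constant of $\mathcal P$. They conclude that approximation is most attractive for slowly mixing chains. Yet these are the chains for which the bound demands the most. For a multimodal posterior, $\epsilon$ may have to be exponentially small.

A convergence rate enters in the same way in [1, 23, 24, 26]. Lin, Liu and Smith [20] and Lin, Smith and Zhao [21] show that, for many graphical models, errors of about the square root of that rate are tolerable. Gaitonde and Mossel [11] correct a corrupted kernel by restarting it. They allow a weaker, averaged form of (1), and need an error below the spectral gap. Entrywise bounds replace the mixing time by the number of states or by hitting probabilities [25, 28]. If $\mathcal P_\epsilon$ is itself reversible, one can multiply detailed balance ratios along a short path; see [7, Theorem 6.9] for a perturbation bound in that setting. Most approximations are not reversible.

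We give a way to restore reversibility using only the approximate routine. Our contributions, under the assumptions summarized in the abstract, are as follows.

- The corrected chain has a bias controlled by the geometry of the state space and the concentration of $\mu$, with no dependence on mixing (Theorem 2.7). On a finite graph the bound is optimal for every target, up to a factor $O(\log N)$. The tolerable error can be exponentially larger than for $\mathcal P_\epsilon$ itself (Section 2.3).
- We solve the compminimax problem for this class, up to logarithms, over all algorithms that may switch adaptively among accuracies (Theorem 3.1).
- For sparse kernels on known graphs, and for random walks on a torus, condition (1) alone suffices. The kernel $\mathcal P_\epsilon$ may then make arbitrary wrong jumps (Section 4).

Several ingredients are known. Recovering a density from ratios along a path is classical [6, 12]. Inconsistent pairwise comparisons are projected onto gradients in [14]. The projection we need is an $\ell_1$ oblivious routing, for which we use the tree embeddings of [10] and a multiscale construction like that of [27]. Exact Barker steps from Poisson coins appear in [13], and polynomial-cost constructions of such coins in [9]. Section 4 uses umbrella sampling [29] and Bennett's overlap identity [5]. What is new, to our knowledge, is that a routing turns biased local decisions into unbiased, small-range estimates of the increments of one fixed log-density.

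## 2. Basic error bounds

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Cost means calls to the approximate routine; arithmetic and auxiliary randomness are not charged.

### 2.1 Preliminaries

Let $\mathbf X$ be a standard Borel space with a reference measure $\lambda$. We write $\mu$ both for the target and for its everywhere positive density. Let $x\sim y$ be a known measurable relation, symmetric and reflexive, whose pairs we call *local*. Any two states are joined by at most $D<\infty$ local steps, where $D\ge1$. Let $K$ be a known $\lambda$-reversible proposal that makes only local moves.

**Assumption 2.1 (Exact kernel).** $\mathcal P$ proposes from $K$ and accepts with probability $a(x,y)$. For some $b>0$ and all $x\sim y$,
$$a(x,y)\ge b,\qquad \mu(x)a(x,y)=\mu(y)a(y,x).$$

**Assumption 2.2 (Approximation error).** At any local pair we can flip, independently of the past, a coin with heads probability $a_\epsilon(x,y)$, where $|a_\epsilon(x,y)-a(x,y)|\le\epsilon$.

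The functions $\mu$, $a$ and $a_\epsilon$ are unknown. Accepting with these coins defines a kernel $\mathcal P_\epsilon$ that satisfies (1). This is the condition on acceptance probabilities used for Gaussian processes in [16].

The *relaxation time* $t$ is the least constant such that
$$\operatorname{var}_\mu\phi\le t\,\mathcal E(\phi),\qquad \mathcal E(\phi)=\tfrac12\int(\phi(y)-\phi(x))^2\mu(dx)\mathcal P(x,dy).$$
A starting law is *$M$-warm* if it is at most $M\mu$. We measure the concentration of $\mu$ by
$$w(\mu)=\sup\big\{\mu|g-\mu g|:\ |g(x)-g(y)|\le1\text{ whenever }x\sim y\big\}.$$
From the definitions, $w(\mu)\le\min(D,\sqrt t)$.

**Definition 2.3.** An *$(H,S)$-routing*, with $H,S\ge1$, is a measurable family $(F_x)$ of signed measures on local pairs with two properties. First, for some probability measure $\rho$ and every bounded $g$,
$$\int\big(g(v')-g(v)\big)F_x(dv,dv')=g(x)-\rho g. \tag{2}$$
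Second, writing $\|\cdot\|$ for total absolute mass,
$$\|F_x\|\le H\ \text{ for all }x,\qquad \|F_y-F_x\|\le S\ \text{ for }x\sim y.$$

Thus $F_x$ is a unit flow from $\rho$ to $x$, and the flows to neighbouring states nearly cancel. A routing does not depend on $\mu$.

**Lemma 2.4.**

(a) A connected graph with $N\ge2$ vertices has a routing with $H\le CD$ and $S\le C\log N$.

(b) Let $R\ge2$, and let $\mathbf X$ be the torus $(\mathbb R/R\mathbb Z)^d$ or a compact convex subset of $\mathbb R^d$ of diameter at most $R$. Let $x\sim y$ mean $|x-y|\le1$. There is a routing with $H\le C\sqrt d\,R$ and $S\le Cd\log R$.

*Proof.* (a) The theorem of Fakcharoenphol, Rao and Talwar [10] gives random nested partitions $\Pi_0,\dots,\Pi_L$ with these properties:

- $\Pi_0$ consists of singletons, $\Pi_L=\{\mathbf X\}$, and $2^L\le CD$;
- cells of $\Pi_l$ have diameter at most $C2^l$ in the graph metric;
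- if $l(x,y)$ is the first level at which $x\ne y$ share a cell, then $\mathbf E\,2^{l(x,y)}\le C\log N\cdot\operatorname{dist}(x,y)$.

Fix a representative for every vertex set and a shortest path for every pair of vertices. Join the representatives of the cells containing $x$, from level $L$ down to level $0$. Let $F_x$ be the expected counting measure of the directed edges of this walk.

Equation (2) follows by telescoping, and the walk has length at most $CD$. The walks to $x$ and $y$ agree down to level $l(x,y)$. Their remaining parts have length at most $C2^{l(x,y)}$, which gives the bound on $S$.

(b) On the torus, put $L=\lceil\log_2R\rceil$ and $h=R2^{-L}\in(1/2,1]$. Let $Z_0$ be uniform on the cube of side $h$ centred at $x$. Set $Z_{l+1}=Z_l+2^{l-1}h\,s_l$, with the $s_l$ independent and uniform on $\{\pm1\}^d$. Then $Z_l$ is uniform on the cube of side $2^lh$ centred at $x$. In particular $Z_L$ is uniform on the torus.

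Cut the segment from $Z_{l+1}$ to $Z_l$ into $\lceil2^l\sqrt d\rceil$ equal steps, and the segment from $Z_0$ to $x$ into $\lceil\sqrt d\rceil$ equal steps. Let $F_x$ be the expected counting measure of all these steps. This gives (2) and the bound on $H$.

The $l$th segment is determined by $(Z_l,s_l)$. Replacing $x$ by $y\sim x$ changes the law of $Z_l$ by at most $\sqrt d/(2^lh)$ in total variation. So each of the $L+1$ segments contributes at most $Cd$ to $\|F_y-F_x\|$.

For a convex set, place it in $[0,R]^d$ inside the torus of side $2R$. Folding each coordinate and then projecting onto $\mathbf X$ is a 1-Lipschitz map that fixes $\mathbf X$. Push the torus routing forward by this map. ∎

### 2.2 Main results

Two lemmas convert coins into estimates of log-ratios, and estimates back into coins.

**Lemma 2.5.** Suppose Assumptions 2.1 and 2.2 hold with $0<\epsilon\le b/5$. Put
$$k=\lceil(2/b)\log(1/\epsilon)\rceil,\qquad B=1+\log k,\qquad \eta=5\epsilon/b.$$
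For $v\sim v'$ we can generate $Y\in[-B,B]$, using at most $4/b$ flips on average, whose mean $m(v,v')$ satisfies
$$\big|m(v,v')-\log\{\mu(v')/\mu(v)\}\big|\le\eta .$$

*Proof.* Flip the coin at $(v,v')$ until the first head, or until $k$ flips have been made. Let
$$L(v,v')=\sum_{j=1}^k j^{-1}\mathbf 1\{\text{the first }j\text{ flips are tails}\}\in[0,B].$$
Write $q=a_\epsilon(v,v')\ge b/2$. The mean number of flips is at most $2/b$. The mean of $L$ is $\sum_{j\le k}(1-q)^j/j$, which falls short of $-\log q$ by at most $(1-q)^k/(kq)\le\epsilon$. Also $|\log a_\epsilon-\log a|\le2\epsilon/b$. Take $Y=L(v',v)-L(v,v')$ and apply detailed balance. ∎

**Lemma 2.6.** Let $n\ge1$ be an integer. Given independent copies of $W\in\{\pm1\}$ with $\mathbf EW=\theta/n$, we can flip a coin with heads probability exactly $1/(1+e^{-\theta})$. On average this uses at most $2n^2$ copies.

*Proof.* Start a walk at $0$. In each round choose a uniform sign $\sigma$ and draw a Poisson$(1)$ number of copies of $W$. Move by $\sigma$ if every copy equals $\sigma$, and otherwise stay. Report heads if the walk reaches $n$ before $-n$.

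With $q=\mathbf P(W=1)$, the probabilities of moving up and down are $e^{-(1-q)}/2$ and $e^{-q}/2$. Their ratio is $e^{\theta/n}$, so the gambler's ruin formula gives the stated probability. The expected number of moves is $n\tanh(\theta/2)/\tanh(\theta/2n)\le n^2$, read as $n^2$ when $\theta=0$. Each round produces a move with probability at least $e^{-1/2}$. Wald's identity completes the count. ∎

**Theorem 2.7.** Suppose Assumptions 2.1 and 2.2 hold and an $(H,S)$-routing is given. Suppose $0<\eta=5\epsilon/b\le1/H$, and let $B$ be as in Lemma 2.5. There is a kernel $\tilde{\mathcal P}$, reversible with respect to a law $\tilde\mu$, such that:

(i) $\|\tilde\mu-\mu\|_{TV}\le2\eta\min\{H,\ S\,w(\mu)\}$;

(ii) the relaxation time of $\tilde{\mathcal P}$ is at most $15t$;

(iii) from every state, a step of $\tilde{\mathcal P}$ can be simulated exactly with at most $8\lceil SB\rceil^2/b$ flips on average.

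In particular, on a finite graph with $\epsilon\le b/(CD)$,
$$\|\tilde\mu-\mu\|_{TV}\le\frac{C\epsilon}{b}\min\{D,\ w(\mu)\log N\}, \tag{3}$$
and a step takes at most $Cb^{-1}B^2\log^2N$ flips on average.

*Proof.* Define
$$U(x)=\int m\,dF_x,\qquad \tilde\mu(dx)\propto e^{U(x)}\lambda(dx).$$
Let $\tilde{\mathcal P}$ propose from $K$ and accept with Barker's probability $1/(1+e^{U(x)-U(y)})$. It is $\tilde\mu$-reversible.

The function $\log\mu$ is bounded, because its local increments are at most $\log(1/b)$ and $D<\infty$. Applying (2) to it gives $U=\log\mu-\rho(\log\mu)+u$, where
$$u(x)=\int\Big(m(v,v')-\log\frac{\mu(v')}{\mu(v)}\Big)F_x(dv,dv').$$
By Lemma 2.5,
$$\tilde\mu\propto e^u\mu,\qquad |u|\le\eta H\le1,\qquad |u(x)-u(y)|\le\eta S\ \text{ for }x\sim y. \tag{4}$$

(i) Put $\bar u=u-\mu u$. Then $\bar u\le2$ and $\mu e^{\bar u}\ge1$, so
$$\|\tilde\mu-\mu\|_{TV}\le\mu(e^{\bar u}-1)_+\le4\mu(\bar u_+)=2\mu|\bar u|.$$
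By (4), $\mu|\bar u|$ is at most $\eta H$ and at most $\eta S\,w(\mu)$.

(ii) Relative to $\lambda(dx)K(x,dy)$, the accepted flux of $\tilde{\mathcal P}$ is at least $\frac12\min\{\tilde\mu(x),\tilde\mu(y)\}$. That of $\mathcal P$ is at most $\min\{\mu(x),\mu(y)\}$. Hence, with $r=\tilde\mu/\mu$,
$$\operatorname{var}_{\tilde\mu}\phi\le(\sup r)\,t\,\mathcal E(\phi)\le2t\,\frac{\sup r}{\inf r}\,\tilde{\mathcal E}(\phi)\le2e^2t\,\tilde{\mathcal E}(\phi).$$

(iii) Given a proposal $y$, put $F=F_y-F_x$ and $n=\lceil SB\rceil$. Generate $W$ as follows. With probability $1-B\|F\|/n$, let it be a fair sign. Otherwise:

1. draw a pair from $|F|/\|F\|$, and let $\sigma$ be the sign of $F$ there;
2. draw $Y$ at that pair by Lemma 2.5;
3. choose $W\in\{\pm1\}$ with conditional mean $\sigma Y/B$.

Then $\mathbf EW=(U(y)-U(x))/n$, and Lemma 2.6 produces the acceptance decision. ∎

By (ii), (4) and the usual $L^2$ bound, the lazy chain $(I+\tilde{\mathcal P})/2$ comes within $\delta$ of $\tilde\mu$ from an $M$-warm start for $\mu$ after
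$$\lceil30\,t\log(2M/\delta)\rceil \tag{5}$$
steps.

**Remark 2.8.** On a finite graph, the lower bound $b$ is unnecessary if we can compute numbers $m(x,y)$ within $\epsilon\le1/(CD)$ of the local log-ratios. Draw the partitions of Lemma 2.4(a). Let $G$ be the sum of $m$ along the walk to $y$, minus the sum along the walk to $x$, minus $m(x,y)$.

The exact ratios cancel, so $|G|\le1$. The shared part of the walks cancels too, so $G$ costs $O(\log N)$ evaluations on average. Its mean is $U(y)-U(x)-m(x,y)$. Run Lemma 2.6 with $n=1$ and $\mathbf EW=\mathbf EG$, choosing $\sigma$ with odds $e^{m(x,y)}$. Each round then stops the walk with probability at least $1/e$. This gives (i) and (ii) with $\eta=\epsilon$, at $O(\log N)$ evaluations per step.

### 2.3 Sharpness

For fixed $b$, the bound (3) is optimal for every target, up to the factor $\log N$.

**Proposition 2.9.** Let $(\mu,a)$ satisfy Assumption 2.1 and let $\epsilon\le1/D$. There is a pair $(\mu',a')$ that satisfies Assumption 2.1 with $b/e$ in place of $b$, and has $|a'-a|\le\epsilon$, with the following property. Any procedure given the coins $a$ has total variation error at least $\epsilon w(\mu)/25$ for one of $\mu$ and $\mu'$.

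*Proof.* Take $g$ nearly attaining $w(\mu)$. Put $\mu'\propto e^{\epsilon g}\mu$ and
$$a'(x,y)=a(x,y)\min\{1,e^{\epsilon(g(y)-g(x))}\}.$$
The density $r=\mu'/\mu$ lies in $[1/e,e]$. Therefore
$$\|\mu'-\mu\|_{TV}\ge\frac{\mu|\log r|}{2e}\ge\frac{\epsilon\,\mu|g-\mu g|}{4e}.$$
A single output law is at least half this distance from one of the two targets, and $8e<25$. ∎

The next example shows that a correction is needed. We use a simple estimate. Suppose each of $N$ states is joined to a fixed state $x_*$ by a simple path of at most $\ell$ edges. Suppose also that along each path $\mu$ is nondecreasing and the transition probabilities are at least $c$. Cauchy–Schwarz gives $\mu(x)(\phi(x)-\phi(x_*))^2\le C\ell\,\mathcal E(\phi)$, and summing over $x$ gives
$$t\le C\ell N. \tag{6}$$

**Proposition 2.10.** For large even $n$ there is a problem with $b=1/4$, $D=O(\log n)$, $t=O(n^2\log n)$ and $\epsilon=1/n$ in which the invariant law of $\mathcal P_\epsilon$ has bias at least $1/3$. The corrected chain has bias $O(n^{-1}\log n)$.

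*Proof.* Let $J=\lceil4\log_3n\rceil$. Take states $(i,j)$ with $1\le i\le n$ and $0\le j\le J$, and let $\mu(i,j)\propto3^{-j}$. The edges are as follows.

| Edge | Proposal probability | Acceptance probability |
|---|---|---|
| $(i,j)\sim(i,j+1)$ | $1/4$ | $1/4$ up, $3/4$ down |
| $(i,0)\sim(i+1,0)$ | $1/4$ | $1/2$ |
| $(i,J)\sim(i',J)$ | $1/(4n)$ | $1/2$ |

Then $D\le2J+1$, and (6) bounds $t$. Perturb only the bottom edges, accepting with probability $1/2+\epsilon$ to the right and $1/2-\epsilon$ to the left.

Let $Q$ be $\mathcal P_\epsilon$ with moves along top edges rejected. It is lazy, and reversible for
$$\mu'(i,j)\propto3^{-j}\Big(\frac{1+2\epsilon}{1-2\epsilon}\Big)^i.$$
This law gives the set $\{i>n/2\}$ mass at least $\frac12+\frac12\tanh1>0.88$. By (6), $Q^{n^3}(x,\cdot)$ is within $o(1)$ of $\mu'$, uniformly in $x$.

Under $\mathcal P_\epsilon$ the height $j$ is an unperturbed Markov chain. So the invariant law $\mu_\epsilon$ gives the top row mass at most $n^{-4}$, and $\|\mu_\epsilon Q-\mu_\epsilon\|_{TV}\le n^{-4}$. Iterating $n^3$ times gives $\|\mu_\epsilon-\mu'\|_{TV}=o(1)$. Since $\mu(i>n/2)=1/2$, the first claim follows. The second is (3). ∎

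## 3. Optimal computation

Suppose now that for every $\epsilon>0$ we have coins satisfying Assumption 2.2, at a nonincreasing cost $\tau(\epsilon)$ per flip. Nothing relates the errors at different accuracies. An algorithm may choose each pair and each accuracy adaptively, and must finally output a state.

Let $\mathcal C(N,D,t,M)$ be the class of problems on connected graphs with at most $N$ vertices and diameter at most $D$, with $b=1/4$, relaxation time at most $t$, and a known $M$-warm start. The *compminimax cost* $T(\delta)$ is the least worst-case expected cost among algorithms whose output law is within $\delta$ of $\mu$ throughout the class.

A bias bound proportional to the mixing time, as in [16], leads to a cost of order $t\,\tau(\delta/t)$, ignoring logarithms. The optimum is different.

**Theorem 3.1.**

(a) For $0<\delta\le1/2$,
$$T(\delta)\le C\log^5\!\Big(\frac{2NM}\delta\Big)\Big[t\,\tau\Big(\frac1{CD}\Big)+D^2\,\tau\Big(\frac\delta{CD}\Big)\Big].$$

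(b) If $0<\delta\le1/32$, $CD^2\le t\le e^{D/C}$ and $N,M\ge t^2$, then
$$T(\delta)\ge c\Big[\frac t{\log^2t}\,\tau\Big(\frac{C\log t}D\Big)+D^2\,\tau\Big(\frac{C\delta}D\Big)\Big].$$

*Proof of (a).* We may take $D$ to be the actual diameter, so that $D\le N$. Use the routing of Lemma 2.4(a) with two accuracies,
$$\epsilon_0=\frac b{10H},\qquad \epsilon_1=\frac{b\delta}{20H}.$$
Let $U_0,U_1$ and $\tilde\mu_0,\tilde\mu_1$ be the corresponding objects from Theorem 2.7. Then $\|\tilde\mu_1-\mu\|_{TV}\le\delta/2$. By (4), the difference $V=U_1-U_0=u_1-u_0$ satisfies $|V|\le1$.

Consider the independence sampler that proposes $y$ from $\tilde\mu_0$ and accepts with probability $1/(1+e^{V(x)-V(y)})$. It is reversible for $\tilde\mu_1$, and its kernel is at least $\tilde\mu_0/9$. After $k=\lceil9\log(4/\delta)\rceil$ steps it is within $\delta/4$ of $\tilde\mu_1$.

Generate each proposal to accuracy $\delta/(4k)$ by an independent run of the corrected chain at level $\epsilon_0$. The total error is then at most $\delta$. Let $B$ be the constant of Lemma 2.5 for $\epsilon_1$. By (5), a proposal costs at most
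$$Ct\log(Mk/\delta)\,S^2B^2\,\tau(\epsilon_0).$$

For the acceptance step, note that $\|F_y-F_x\|\le2H$ for all $x$ and $y$. Put $n=\lceil2HB\rceil$. The construction in Theorem 2.7(iii) gives signs $W_i$ with mean $(U_i(y)-U_i(x))/n$. An equal mixture of $W_1$ and $-W_0$ has mean $(V(y)-V(x))/(2n)$. By Lemma 2.6, the decision costs at most $CH^2B^2\tau(\epsilon_1)$.

Multiply both costs by $k$, and use $S\le C\log N$ and $B^2\le C\log(2N/\delta)$. ∎

*Proof of (b).* We prove the two terms separately. In both cases the null problem has uniform target, and all of its coins are fair.

An alternative changes $a$ to $(1\pm\theta)/2$ on certain edges, where $\theta\le1/2$. Its coins are fair when $\epsilon\ge\theta/2$ and exact otherwise. Call a flip *informative* if it is made on a changed edge with $\epsilon<\theta/2$. Such a flip costs at least $\tau(\theta/2)$. It contributes relative entropy $-\frac12\log(1-\theta^2)\le\theta^2$, and other flips contribute none.

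Suppose the two output laws are at distance $\Delta$. The chain rule and Pinsker's inequality give
$$\mathbf E_0[\text{number of informative flips}]\ge2\Delta^2/\theta^2, \tag{7}$$
where $\mathbf E_0$ refers to the null. Let $n$ be the largest even integer not exceeding $D/2$.

*The second term.* Take a path of $n$ states, with proposal probability $1/4$ per edge, and start at its right end. The alternative favours moves to the right, with $\theta=16\delta/n$. By (6), both problems are in the class. The mass of the right half differs between the targets by at least $\frac12\tanh(\theta n/2)\ge3\delta$. Hence $\Delta\ge\delta$, and (7) gives cost at least $(n^2/128)\,\tau(8\delta/n)$.

*The first term.* Take $k$ arms $\{(i,j):0\le j<n\}$, $1\le i\le k$. Each is a path with proposal probability $1/4$ per edge. Join every two roots $(i,0)$ and $(i',0)$ with proposal probability $1/(4k)$, and start at $(1,0)$. Let $k=\lfloor t/(C'n^2)\rfloor$ for a large constant $C'$. Our hypotheses ensure that $k\ge16$ and $\log k\le n/2$.

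Alternative $i$ favours outward moves on arm $i$, with $\theta=\tanh(n^{-1}\log k)$. Its target has weights $k^{2j/n}$ on that arm and $1$ elsewhere. Arm $i$ therefore has mass at least $1/3$. The starting state has mass at least $1/(2nk^2)\ge t^{-2}$.

To bound the relaxation time, use these unnormalized weights in $\mathcal E$, and let $x_*$ be the tip of arm $i$. Write $\mathcal E_{i'}$ for the contribution of arm $i'$, and $\mathcal E_{ii'}$ for that of the edge between roots $i$ and $i'$. For $x$ on an arm $i'\ne i$,
$$(\phi(x)-\phi(x_*))^2\le C\big(n\mathcal E_{i'}+k\mathcal E_{ii'}+n\mathcal E_i\big).$$
For $x$ on arm $i$, the same square times the weight of $x$ is at most $Cn\mathcal E_i$, because the weights increase towards $x_*$. Summing over $x$ shows that the relaxation time is at most $Ckn^2\le t$. The same argument covers the null.

Let $N_i$ count the flips on arm $i$ with $\epsilon<\theta/2$. By averaging, there is an $i$ such that $\mathbf E_0N_i\le(2/k)\sum_{i'}\mathbf E_0N_{i'}$ and the null output lies on arm $i$ with probability at most $2/k$. For this alternative,
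$$\Delta\ge\tfrac13-\tfrac1{32}-\tfrac18>\tfrac16.$$
By (7),
$$\sum_{i'}\mathbf E_0N_{i'}\ge\frac{k}{36\,\theta^2}\ge\frac{kn^2}{36\log^2k}\ge\frac{ct}{\log^2t}.$$
Each of these flips costs at least $\tau(C\log t/D)$. ∎

For example, let $\tau(\epsilon)=\epsilon^{-r}$. In the range of part (b), the optimal cost is
$$tD^r+D^{2+r}\delta^{-r}$$
up to logarithms, compared with $t^{1+r}\delta^{-r}$ from the mixing-time bound. Exploration can be done at an accuracy that depends on neither $t$ nor $\delta$. Only about $D^2$ calls need the final accuracy.

## 4. Applications

Assumption 2.2 directly covers a subsampled test that agrees with the exact decision with probability at least $1-\epsilon$. It also covers an exchange step whose auxiliary draw has total variation error $\epsilon$. Theorem 2.7 applies to both on a bounded convex parameter space, provided Assumption 2.1 holds.

We now assume only (1), together with the ability to simulate $\mathcal P_\epsilon$ from any chosen state.

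### 4.1 Sparse kernels

**Corollary 4.1.** Let $\mathcal P$ be reversible with relaxation time $t$. Suppose it moves only along the edges of a known connected graph with $N$ vertices and diameter $D$, and that $\mathcal P(x,y)\ge p$ on every edge. Suppose (1) holds with $0<\epsilon\le p/(CD)$, and let $0<\delta\le1/2$. From an $M$-warm start one can sample with error at most
$$\delta+C\epsilon p^{-1}\min\{D,w(\mu)\log N\}.$$
The expected number of steps of $\mathcal P_\epsilon$ is at most $Ctp^{-2}B^2\log^2N\log(2M/\delta)$, with $B$ as in Lemma 2.5 for $b=p$.

*Proof.* Take $a(x,y)=\mathcal P(x,y)$ on edges. To flip the coin, simulate one step from $x$ and check whether it lands at $y$. Degrees are at most $1/p$, so $K(x,y)=p$ on edges is a valid proposal. The kernel in Assumption 2.1 is then $(1-p)I+p\mathcal P$, with relaxation time $t/p$. Apply Theorem 2.7 and (5). ∎

### 4.2 Random walks in continuous space

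Let $\mathbf X=(\mathbb R/R\mathbb Z)^d$ with $R\ge2$. Let $\mu\propto e^{-V}$, where $V$ is $\frac13$-Lipschitz. No convexity is assumed. Let $K(x,\cdot)$ be uniform on the unit ball about $x$, and let $t$ be the relaxation time of the Metropolis chain for $\mu$ with proposal $K$.

**Theorem 4.2.** Let $\mathcal P$ be any $\mu$-reversible kernel with $\mathcal P(x,\cdot)\ge\beta K(x,\cdot)$ for all $x$. Suppose (1) holds with $0<\epsilon\le1/3$, and let $0<\delta\le1/2$. From an $M$-warm start, using only simulations of $\mathcal P_\epsilon$, one can sample with total variation error at most
$$\delta+C\beta^{-1}d^{3/2}R\,\epsilon\log(1/\epsilon).$$
The expected number of simulations is at most
$$C\beta^{-1}d^3(t+d)\,\log^2R\,\log^2(1/\epsilon)\,\log(2M/\delta).$$

The proof is in the Appendix. The Metropolis chain with proposal $K$ has $\beta=e^{-1/3}$. With a Gaussian proposal of covariance $I/d$, Stirling's formula gives $\beta\ge c/\sqrt d$.

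For an example, take $d=1$ and $V(x)=\frac13\operatorname{dist}(x,\{0,R/2\})$, and let $\mathcal P$ be the Metropolis chain with proposal $K$. Let $A$ be the half circle centred at $0$. The stationary flux out of $A$ is at most $Ce^{-R/12}$. The kernel
$$\mathcal P_\epsilon=(1-\epsilon)\mathcal P+\epsilon\,\mu(\cdot\mid A)$$
restarts in $A$ every $1/\epsilon$ steps on average. Its invariant law therefore gives $A^c$ mass at most $Ce^{-R/12}/\epsilon$. One of the two modes is lost already at $\epsilon=e^{-R/24}$. Theorem 4.2 recovers both whenever $\epsilon\le c/(R\log R)$, an error exponentially larger than the conductance or the spectral gap.

## 5. Discussion

The sharp bounds in [16] describe what happens when an approximating kernel is run as a Markov chain. For the local reversible samplers studied here, the same kernel contains much more information about the target. Mixing determines how many calls are needed. Geometry and concentration determine how accurate those calls must be.

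The results have several limits. The correction calls the routine at states of very small posterior probability, so it relies on the error being uniform. Except in Remark 2.8, local density ratios must be bounded, and we treat only spaces of bounded diameter. The overhead $\log^2N$ is polynomial in the number of variables. It is worth paying when accuracy is expensive or limited, but generally not when $\tau$ grows like $\log(1/\epsilon)$. Finally, the Euclidean routing is explicit, while on an unstructured graph a routing may be costly to compute, and we have not charged for that.

We do not know the best dependence on dimension in Theorem 4.2, or whether the factor $\log N$ in (3) can be removed at comparable cost.

## Appendix: Proof of Theorem 4.2

We construct coins for a smoothed target. Let $\gamma_z$ be the $N(z,I)$ density on $\mathbb R^d$, and let $\psi_z$ be its periodization. Set
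$$\nu(z)=\mu(\psi_z),\qquad \mu_z=\psi_z\mu/\nu(z).$$
Then $\nu$ is a probability density and $\int\mu_z\,\nu(dz)=\mu$. Regarding $V$ as periodic, $\mu_z$ is the projection to the torus of $\pi\propto\gamma_ze^{-V}$. Gaussian concentration [4] gives
$$\gamma_z(e^V)\,\gamma_z(e^{-V})\le e^{1/9}. \tag{8}$$
We will often use the fact that a sum or integral of minima is at most the minimum of the sums or integrals.

**Lemma A.1.** For every $z$ and $\phi$,
$$\operatorname{var}_{\mu_z}\phi\le Cd\int(\phi(y)-\phi(x))^2\min\Big\{1,\frac{\psi_z(y)}{\psi_z(x)}\Big\}\mu_z(dx)K(x,dy).$$

*Proof.* By summing over lifts, it suffices to prove this on $\mathbb R^d$, with $\pi$ and $\gamma=\gamma_z$ in place of $\mu_z$ and $\psi_z$. We follow the isoperimetry and overlap argument of [2, 22].

The Gaussian Cheeger inequality [4] states that $\gamma|g|\le1.26\,\gamma|\nabla g|$ when $g$ has median zero. Apply it to $g=(\phi-s)e^{-V}$, where $\phi$ is bounded and Lipschitz and $s$ is a $\gamma$-median of $\phi$. Absorbing the term containing $|\nabla V|\le1/3$ gives $\pi|\phi-s|\le3\pi|\nabla\phi|$. For sets $A_1,A_2$ at distance at least $h$, take $\phi=\min\{1,\operatorname{dist}(\cdot,A_1)/h\}$. This gives
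$$\pi\big((A_1\cup A_2)^c\big)\ge(h/3)\min\{\pi(A_1),\pi(A_2)\}. \tag{9}$$

Let $Q$ propose from $K$ and accept with probability
$$\min\{1,\gamma(y)/\gamma(x)\}\,\min\{1,e^{V(x)-V(y)}\}.$$
It is $\pi$-reversible. Put $h=c/\sqrt d$, so that $\|K(x,\cdot)-K(x',\cdot)\|_{TV}\le1/10$ when $|x-x'|\le h$. Label two such points so that $\gamma(x)\ge\gamma(x')$.

Half of the proposals from $x$ satisfy $\langle y-x,x-z\rangle\le0$, and these have $\gamma(y)/\gamma(x)\ge e^{-1/2}$. Thus $Q(x,\cdot)$ and $Q(x',\cdot)$ share mass at least $e^{-1/3}(e^{-1/2}/2-1/10)>1/8$.

Given a set $A$, put
$$A_1=\{x\in A:Q(x,A^c)<1/16\},\qquad A_2=\{x\notin A:Q(x,A)<1/16\}.$$
These sets are at distance at least $h$. By reversibility, the flux out of $A$ is at least $\pi((A_1\cup A_2)^c)/32$. This is at least $ch\min\{\pi(A),\pi(A^c)\}$. Indeed, (9) gives the bound if $A_1$ and $A_2$ carry at least half the mass of $A$ and $A^c$ respectively, and it is immediate otherwise. Cheeger's inequality for reversible kernels [18] now gives a spectral gap of at least $c/d$, which implies the claim. ∎

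**Part (a): Local sampling.** Propose from $\mathcal P$ and accept with probability $\frac12\min\{1,\psi_z(y)/\psi_z(x)\}$. This chain is lazy and $\mu_z$-reversible. By Lemma A.1, its gap is at least $c\beta/d$. Start it from $\psi_z$, whose $\chi^2$ divergence from $\mu_z$ is at most $e^{1/9}-1$ by (8). After
$$\ell=\lceil C\beta^{-1}d\log(1/\epsilon)\rceil$$
steps it is within $\epsilon$ of $\mu_z$. Running the same procedure with $\mathcal P_\epsilon$ gives a draw within $\epsilon'=(\ell+1)\epsilon$ of $\mu_z$, for every $z$.

**Part (b): Coins.** For $z\sim z'$, define
$$a(z,z')=\mu_z\big(\min\{1,\psi_{z'}/\psi_z\}\big).$$
The product $\nu(z)a(z,z')=\mu(\min\{\psi_z,\psi_{z'}\})$ is symmetric.

Choose lifts with $|z-z'|\le1$. Then $\gamma_{z'}/\gamma_z\ge e^{-1/2}$ on a half-space of $\gamma_z$-measure $1/2$. By Cauchy–Schwarz and (8), this half-space has $\pi$-measure at least $e^{-1/9}/4$. Hence $a\ge1/8$. So Assumption 2.1 holds for $\nu$ with $b=1/8$, and part (a) supplies coins with error $\epsilon'$.

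**Part (c): Relaxation time.** For a density $g$, write
$$\mathcal E_g(\phi)=\tfrac12\int\min\{g(x),g(y)\}(\phi(y)-\phi(x))^2\,dx\,K(x,dy).$$
Put $f(x)=\int\phi\,\psi_x$. The law of total variance gives
$$\operatorname{var}_\nu\phi=\operatorname{var}_\mu f+\int\operatorname{var}_{\psi_x}(\phi)\,\mu(dx).$$
The first term is at most $t\,\mathcal E_\mu(f)$. By Jensen's inequality and the translation invariance of $K$, $\mathcal E_\mu(f)\le\mathcal E_\nu(\phi)$. By Lemma A.1 with $V=0$, the second term is at most
$$Cd\int\mathcal E_{\psi_x}(\phi)\,\mu(dx)\le Cd\,\mathcal E_\nu(\phi).$$
Since $a\ge1/8$, the chain with proposal $K$ and acceptance probability $a$ has relaxation time at most $C(t+d)$.

**Part (d): Conclusion.** Use the routing of Lemma 2.4(b). If $40\epsilon'H>1$, the claimed error bound exceeds one and there is nothing to prove. Otherwise Theorem 2.7 applies to $\nu$.

Adding standard Gaussian noise to the given start produces an $M$-warm start for $\nu$. By (5), we obtain $Z$ whose law is within $\delta+C\epsilon'\sqrt d\,R$ of $\nu$. This takes on average at most
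$$C(t+d)\log(2M/\delta)\,d^2B^2\log^2R$$
flips, each of which uses $\ell$ simulations. Here $B^2\le C\log(1/\epsilon)$.

Finally, apply part (a) at $Z$. Because $\int\mu_z\,\nu(dz)=\mu$, this last draw adds at most $\epsilon'$ to the error. ∎
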